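\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A short proof of the optimal rate of aggregation\\ in density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{lecue} that $\log M/n$ is the
optimal rate of model selection aggregation of $M$ densities, from $n$
observations, for the Kullback-Leibler (KL) divergence. The lower bound takes
one displayed computation and uses only the non-negativity of the divergence.
It has an absolute constant and needs no condition linking $M$ and $n$. As a
complement, we show that the constant $1$ in the upper bound $\log M/(n+1)$ of
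Catoni and Yang cannot be improved.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations in $\R^d$ with a common
unknown Lebesgue density $f$, and let $f_1,\ldots,f_M$ be known densities, for
instance estimators computed on a separate sample. Model selection aggregation
asks for an estimator whose risk exceeds that of the best $f_j$ by as little as
possible.

For the KL loss, the standard procedure is the progressive mixture of
\citet{catoni} and \citet{yang}, which goes back to \citet{barron}. It is
\begin{equation}\label{esti}
\tilde f_n=\frac1{n+1}\sum_{k=0}^n g_k,\qquad
g_k=\sum_{j=1}^M w_j^{(k)}f_j,\qquad
w_j^{(k)}=\frac{\prod_{i\le k}f_j(X_i)}{\sum_{l=1}^M\prod_{i\le k}f_l(X_i)},
\end{equation}
where $w_j^{(k)}=1/M$ if $k=0$ or if the denominator vanishes. Its excess risk
is at most $\log M/(n+1)$.

\citet{lecue} proved that this rate is optimal in the sense of \citet{tsy}. He
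perturbs the uniform density along a hypercube, extracts a separated subfamily
by the Varshamov-Gilbert lemma, and estimates its Hellinger distances and KL
divergences. He then applies a Fano-type theorem on multiple testing and
returns from the Hellinger loss to the KL loss. Related lower bounds were
obtained by \citet{audibert} for prediction, through refinements of Assouad's
lemma, and by \citet{bddf} for deviations of the KL loss.

The closest work, and the shortest earlier route that we know, is that of
\citet[Lemma~1]{mourtada} and \citet[Section~3]{hoe}. They prove deviation
lower bounds of order $\log M\log(1/\delta)/n$ at confidence level $1-\delta$
on a finite alphabet, later matched for arbitrary densities by
\citet{clmqz}. Their distributions share a heavy atom and differ by a light
one, which the sample may miss. Mourtada adds the Dirac mass at the heavy atom
as a further hypothesis and, for $n\ge M$, argues by a dichotomy: the estimator
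gives too little mass either to the heavy atom or to some light atom. Van der
Hoeven et al.\ give an estimator-dependent calculation and a reduction to
``weak hypothesis testing''. By fixing $\delta$, applying Markov's inequality
and spreading the atoms over cubes, one recovers the rate $\log M/n$ in the
ranges that these results cover.

We borrow from these two papers the shape of the family and the event that the
sample misses its light part. The simplification is that the estimator need not
be examined at all. Once the loss is averaged over the family, a classical
identity gives its exact minimum. No test, packing, auxiliary distance, case
distinction or tail bound remains, and the computation returns the exact
minimax risk of the family for every $M$ and $n$.

Section~\ref{secmain} states the theorem. Section~\ref{seclower} proves the
lower bound, followed by a complement on the unit cube and on the sharp
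constant. Section~\ref{secupper} contains the known proof of the upper bound,
so that no outside result is needed.

\section{Main definition and main results}\label{secmain}

For densities $f$ and $g$, put $K(f|g)=\int_{\{f>0\}} f\log(f/g)$, with
$\log(u/0)=+\infty$ for $u>0$. The inequality $\log u\le u-1$ gives
$f\log(f/g)\ge f-g$. Hence $K(f|g)\ge0$, and the integrand has an integrable
negative part, so such integrals can be added freely. By concavity of the
logarithm, $K(f|g)$ is convex in $g$.

An estimator $\hat f_n$ assigns measurably a density $\hat f_n(\cdot\,;x)$ to
each sample $x\in(\R^d)^n$. For $A>1$, let $\cF(A)$ be the set of densities on
$\R^d$ bounded by $A$. The notion of optimality of \citet{tsy} and
\citet{lecue} reads as follows for the KL loss.

\begin{defn}\label{defopt}
We call $\psi_n(M)$ an \textbf{optimal rate of aggregation} in $\cF(A)$ if
there are constants $C,c>0$, independent of $M$ and $n$, such that for each
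pair $(M,n)$ considered:
\begin{enumerate}
\item[(i)] for any $f_1,\ldots,f_M\in\cF(A)$, some estimator $\tilde f_n$
satisfies
\[
\E_f K(f|\tilde f_n)\le\min_j K(f|f_j)+C\psi_n(M)
\quad\text{for all } f\in\cF(A);
\]
\item[(ii)] for some $f_1,\ldots,f_M\in\cF(A)$, every estimator $\hat f_n$
satisfies
\[
\sup_{f}\Big[\E_f K(f|\hat f_n)-\min_jK(f|f_j)\Big]\ge c\,\psi_n(M),
\]
where $f$ ranges over the elements of $\cF(A)$ for which the minimum is finite.
\end{enumerate}
An estimator satisfying (i) is then an \textbf{optimal aggregation procedure}.
\end{defn}

As in the lower bounds of \citet{lecue}, the family in (ii) is chosen once $M$
and $n$ are given.

\begin{theo}\label{theomain}
Let $A>1$. Over all integers $M\ge2$ and $n\ge1$,
\[
\psi_n(M)=\frac{\log M}{n}
\]
is an optimal rate of aggregation in $\cF(A)$ for the KL loss, with $C=1$ and
$c=1/(2e)$. The aggregate (\ref{esti}) is an optimal aggregation procedure.
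\end{theo}

This is Theorem~1 of \citet{lecue}, without his assumption
\begin{equation}\label{range}
\log M\le16\,(\min(1,A-1))^2\,n .
\end{equation}
Part (i) follows from Theorem~\ref{theoupper}. Part (ii) follows from
Theorem~\ref{theolower}, since $n+1\le2n$ and since the minimum in (ii) is zero
when $f$ is one of the $f_j$. Lecu\'e's lower bounds for other losses are
separate statements, which we do not treat.

\section{Lower bounds}\label{seclower}

The density closest on average to a family is the mean of that family. This
classical fact comes from the compensation identity
\citep[see][]{aitchison,topsoe}.

\begin{lem}\label{lemmean}
Let $\bar f=\sum_jw_jf_j$ be a convex combination of densities. For every
density $g$,
\[
\sum_jw_jK(f_j|g)\ge\sum_jw_jK(f_j|\bar f),
\]
terms with $w_j=0$ being omitted.
\end{lem}

\begin{proof}
Integrate $\log(f_j/g)=\log(f_j/\bar f)+\log(\bar f/g)$ against $w_jf_j$ and
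sum over $j$. The left-hand side of the claim equals its right-hand side plus
$K(\bar f|g)\ge0$.
\end{proof}

\begin{theo}\label{theolower}
For all $M\ge2$ and $n\ge1$ there are densities $f_1,\ldots,f_M$ on $\R^d$,
bounded by $1$, such that every estimator satisfies
\[
\max_j\E_{f_j}K(f_j|\hat f_n)\ge\frac{\log M}{e(n+1)} .
\]
\end{theo}

\begin{proof}
Take disjoint boxes $B,Q_1,\ldots,Q_M$ of volumes $n,1,\ldots,1$. Let $f_j$ be
the uniform density on $B\cup Q_j$, and let $\bar f=M^{-1}\sum_jf_j$. The ratio
$f_j/\bar f$ is $1$ on $B$ and $M$ on $Q_j$, so $K(f_j|\bar f)=\log M/(n+1)$.

Under each $f_j$, the density of the sample equals $(n+1)^{-n}$ on $B^n$.
Keeping only these samples and applying Lemma~\ref{lemmean} to
$g=\hat f_n(\cdot\,;x)$, we get
\begin{equation}\label{key}
\begin{split}
\frac1M\sum_{j}\E_{f_j}K(f_j|\hat f_n)
&\ge\int_{B^n}\frac1M\sum_{j}K\big(f_j|\hat f_n(\cdot\,;x)\big)\,
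\frac{dx}{(n+1)^n}\\
&\ge\Big(\frac n{n+1}\Big)^n\,\frac{\log M}{n+1}.
\end{split}
\end{equation}
Finally, $(1+1/n)^n\le e$.
\end{proof}

\begin{rem}
Nothing is lost in (\ref{key}). Consider the estimator that returns $f_j$ if an
observation falls in $Q_j$, and $\bar f$ if all of them fall in $B$. Its risk
under each $f_j$ is the last member of (\ref{key}), which is therefore the
minimax risk over $\{f_1,\ldots,f_M\}$.
\end{rem}

The lower bound of Theorem~\ref{theomain} is now proved, and the rest of this
section is not needed for it. One may ask whether the method depends on having
room for large supports, since Lecu\'e's family lives on the unit cube, and
whether the factor $1/e$ is necessary. The same lemma answers both questions
when it is applied to independent sets. We count the competitors that remain
compatible with the sample, as in the random coding argument of
\citet{shannon}.

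\begin{theo}\label{theocube}
For all $M\ge2$, $n\ge1$ and $0<p<1$ there are densities $f_1,\ldots,f_M$
supported in $[0,1]^d$ and bounded by $1/p$ such that every estimator satisfies
\[
\max_j\E_{f_j}K(f_j|\hat f_n)\ge\Big(1-\frac1{Mp^{n+1}}\Big)\log\frac1p .
\]
\end{theo}

\begin{proof}
Cut the cube into slabs indexed by $I\subseteq\{1,\ldots,M\}$, of volumes
$p^{|I|}(1-p)^{M-|I|}$, and let $S_j$ be the union of the slabs with $j\in I$.
Under the uniform law, the $S_j$ are independent events of probability $p$. Let
$f_j$ be the uniform density on $S_j$.

At each sample $x$, apply Lemma~\ref{lemmean} with the weights $w_j^{(n)}$ of
(\ref{esti}). Multiplying by $\sum_l\prod_{i\le n}f_l(x_i)$ and integrating in
$x$ gives
\[
\sum_j\E_{f_j}K(f_j|\hat f_n)\ge\sum_j\E_{f_j}K(f_j|g_n).
\]
Fix $j$ and draw $X_1,\ldots,X_{n+1}$ independently from $f_j$. Let $N_k$ be
the number of sets $S_l$ containing all of $X_1,\ldots,X_k$, so that
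$g_n(X_{n+1})=N_{n+1}/(pN_n)$. Each observation lies in $S_j$, and lies in each
of the other sets independently with probability $p$. Thus $N_n-1$ is binomial
with parameters $(M-1,p^n)$, and $\E[N_{n+1}\mid N_n]=pN_n+1-p$. Using
$\log u\le u-1$, we obtain
\[
\E_{f_j}K(f_j|g_n)=\log\frac1p-\E\log\frac{N_{n+1}}{pN_n}
\ge\log\frac1p-\frac{1-p}{p}\,\E\frac1{N_n}.
\]
The result follows from $1-p\le\log(1/p)$ and
\[
\E\frac1{N_n}=\int_0^1\E\,t^{N_n-1}\,dt
=\int_0^1(1-p^n+p^nt)^{M-1}\,dt\le\frac1{Mp^n}.\qedhere
\]
\end{proof}

\begin{rem}[Unit cube]
Assume (\ref{range}), put $a=\min(1,A-1)$ and choose $p^{n+1}=M^{-1/32}$. Then
$\log(1/p)\le a^2/2\le\log(1+a)\le\log A$, so the $f_j$ belong to $\cF(A)$.
Since $Mp^{n+1}\ge2^{31/32}>3/2$, the lower bound is at least
$\log M/(96(n+1))$. In Lecu\'e's range, the rate is therefore still optimal
when all densities are required to be supported in $[0,1]^d$.
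\end{rem}

\begin{rem}[Sharp constant]
Let $M\ge3$ and choose $p^{n+1}=(\log M)/M$. Dilate the cube to volume $1/p$.
This leaves all divergences unchanged and makes the $f_j$ bounded by $1$. For
every $n\ge1$ and every estimator, we get
\[
\max_j\E_{f_j}K(f_j|\hat f_n)\ge\frac{\log M-\log\log M-1}{n+1}.
\]
Together with Theorem~\ref{theoupper}, this shows that the best possible
remainder in Definition~\ref{defopt}(i) is $(1+o(1))\log M/(n+1)$ as
$M\to\infty$, uniformly in $n$.
\end{rem}

\section{Upper bounds}\label{secupper}

The following bound and its telescoping proof are due to \citet{catoni} and
\citet{yang}, after \citet{barron}. We write the argument in terms of a single
weight, which starts at $1/M$ and never exceeds $1$.

\begin{theo}[Catoni, Yang]\label{theoupper}
For all densities $f,f_1,\ldots,f_M$, the aggregate (\ref{esti}) satisfies
\[
\E_fK(f|\tilde f_n)\le\min_jK(f|f_j)+\frac{\log M}{n+1}.
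\]
\end{theo}

\begin{proof}
Let $j$ attain the minimum, which we may assume finite, and let $X_{n+1}$ be
one more independent observation from $f$. Almost surely all the $f_j(X_i)$ are
positive, and (\ref{esti}) gives
$f_j(X_{k+1})/g_k(X_{k+1})=w_j^{(k+1)}/w_j^{(k)}$. The product of these ratios
over $k=0,\ldots,n$ is $Mw_j^{(n+1)}\le M$. Hence
\[
\sum_{k=0}^n\log\frac{f(X_{k+1})}{g_k(X_{k+1})}
\le\sum_{k=0}^n\log\frac{f(X_{k+1})}{f_j(X_{k+1})}+\log M .
\]
Take expectations, noting that $g_k$ depends only on $X_1,\ldots,X_k$. By
convexity of $K(f|\cdot)$,
\[
(n+1)\,\E_fK(f|\tilde f_n)\le\sum_{k=0}^n\E_fK(f|g_k)
\le(n+1)K(f|f_j)+\log M.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{theomain}.

\begin{thebibliography}{99}

\bibitem[Aitchison(1975)]{aitchison}
J.~Aitchison. Goodness of prediction fit. \emph{Biometrika}, 62:547--554, 1975.

\bibitem[Audibert(2009)]{audibert}
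J.-Y. Audibert. Fast learning rates in statistical inference through
aggregation. \emph{Annals of Statistics}, 37:1591--1646, 2009.

\bibitem[Barron(1987)]{barron}
A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems
in Communication and Computation}, pages 85--91. Springer, 1987.

\bibitem[Butucea et~al.(2016)]{bddf}
C.~Butucea, J.-F. Delmas, A.~Dutfoy and R.~Fischer. Optimal exponential bounds
for aggregation of estimators for the Kullback-Leibler loss. arXiv:1601.05686,
2016.

\bibitem[Catoni(1997)]{catoni}
O.~Catoni. The mixture approach to universal model selection. Preprint, \'Ecole
Normale Sup\'erieure, 1997.

\bibitem[Compton et~al.(2026)]{clmqz}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers
of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem[Lecu\'e(2006)]{lecue}
G.~Lecu\'e. Lower bounds and aggregation in density estimation. \emph{Journal
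of Machine Learning Research}, 7:971--981, 2006.

\bibitem[Mourtada(2025)]{mourtada}
J.~Mourtada. Estimation of discrete distributions in relative entropy, and the
deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem[Shannon(1948)]{shannon}
C.~E. Shannon. A mathematical theory of communication. \emph{Bell System
Technical Journal}, 27:379--423 and 623--656, 1948.

\bibitem[Tops{\o}e(1979)]{topsoe}
F.~Tops{\o}e. Information-theoretical optimization techniques.
\emph{Kybernetika}, 15:8--27, 1979.

\bibitem[Tsybakov(2003)]{tsy}
A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and
Kernel Machines}, pages 303--313. Springer, 2003.

\bibitem[van~der Hoeven et~al.(2025)]{hoe}
D.~van~der Hoeven, J.~Olkhovskaia and T.~van Erven. Nearly minimax discrete
distribution estimation in Kullback-Leibler divergence with high probability.
arXiv:2507.17316, 2025.

\bibitem[Yang(2000)]{yang}
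Y.~Yang. Mixing strategies for density estimation. \emph{Annals of Statistics},
28:75--87, 2000.

\end{thebibliography}

\end{document}
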